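\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ber}{\operatorname{Ber}}

\begin{document}
\title{When Backward Induction Survives Private Noise:\\ A Generic Dichotomy for Finitely Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Backward Induction Survives Private Noise}
\institute{}
\maketitle

\begin{abstract}
We ask when locally suboptimal behavior arises in finitely repeated games with noisy observation, and how much it can sustain. Call a stage game \emph{rigid} if it has a unique correlated equilibrium and each player can guarantee her equilibrium payoff against the supports of the others' equilibrium strategies. It is known that rigid games unravel. We prove that almost every other $n$-player game behaves in the opposite way, under two assumptions: each player's noisy signal contains a conditionally independent, statistically identifying component, however weak, and an autonomous correlation device is available. Long finite repetitions then approximate, in exact sequential equilibrium, every equilibrium payoff of the discounted infinitely repeated game. This gives a finite-horizon folk theorem under small independent observation errors, and it covers games with a unique equilibrium, where perfect monitoring allows only repetition of that equilibrium. For two-player games with a unique correlated equilibrium, the device can be a public lottery. With three or more players, almost every game is rigid exactly when its correlated equilibrium is unique and pure. Rigidity is decidable in polynomial time.
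\end{abstract}

\section{Introduction}

Suppose that a game with a single Nash equilibrium is repeated finitely often under perfect monitoring. Backward induction then forces that equilibrium in every round of every subgame-perfect equilibrium. Yang and Rinard~\cite{YR} call a departure from stage-game best replies \emph{local suboptimality}, and they determine the two-player stage games in which it can occur. Their characterization, like the finite-horizon folk theorems~\cite{BK,Gossner,Smith}, assumes that actions are observed without error. It also requires some player to have two different stage equilibrium payoffs.

Noise removes this requirement. Kandori~\cite{Kandori} gave a twice-repeated game with independent private signals in which non-Nash play occurs although the stage equilibrium is unique. Sekiguchi~\cite{Sek04} gave a sufficient condition that excludes such examples. These results leave two questions.

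\begin{question}\label{q:when}
For exactly which stage games is local suboptimality impossible, at every horizon, when actions are observed with noise?
\end{question}

\begin{question}\label{q:much}
In the other stage games, which payoffs can be sustained?
\end{question}

In the setting below, the answer for almost every game is all or nothing. Either repetition has no effect, or a long finite horizon sustains everything that an infinite one does.

\subsection{Summary of Results}

\subsubsection{A Dichotomy for $n$-Player Games.}
We assume that each player's signal has full support and contains \emph{private evidence}. This is a component that is conditionally independent of the others' signals and statistically identifies their actions. We allow a correlation device whose messages do not depend on play.

For almost every stage game, Sekiguchi's condition is then necessary as well as sufficient for the absence of local suboptimality. When it fails, every equilibrium payoff of the infinitely repeated game, at every discount factor, is a limit of finite-horizon equilibrium payoffs (Theorem~\ref{thm:main}). The noise need not be small, and the exceptional null set of games does not depend on it. For two-player games with a unique correlated equilibrium, a public lottery is the only device needed.

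\subsubsection{Folk Theorems without Multiple Equilibria.}
Infinite-horizon folk theorems therefore carry over to almost every non-rigid game (Corollary~\ref{cor:folk}). One applies under small independent observation errors. Another applies under a full-rank public signal accompanied by arbitrarily weak private evidence. The horizon and the payoffs are common knowledge, and all players optimize exactly.

\subsubsection{Computational Aspects.}
The condition separating the two cases can be tested by linear programming, for any number of players (Section~\ref{sec:comp}).

\section{The Model}

A stage game $G$ has $n\ge2$ players, finite action sets with $|A_i|\ge2$, and payoffs $u:A\to\mathbb R^n$, where $A=\prod_iA_i$. Put $\|u\|=\max_{i,a}|u_i(a)|$. ``Almost every'' refers to Lebesgue measure on payoffs, for fixed action sets. NE and CE stand for Nash and correlated equilibrium.

After a round with action profile $a$, a signal profile $y$ is drawn from a finite set with probability $\pi(y\mid a)$. Player $i$ observes only $a_i$ and $y_i$.

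\begin{definition}
The monitoring $\pi$ is \emph{noisy} if all marginal probabilities $\pi_i(y_i\mid a)$ are positive. We write $\pi_{\min}$ for the least of them. It has \emph{private evidence} if it is noisy and, for each $j$, some function $x_j$ of $y_j$ satisfies:
\begin{enumerate}
\item[(E1)] given $a$, the variable $x_j$ is independent of $y_{-j}$;
\item[(E2)] for each $a_j$, the distributions of $x_j$ under $(a_j,a_{-j})$, $a_{-j}\in A_{-j}$, are linearly independent.
\end{enumerate}
\end{definition}

The basic example is \emph{independent errors of size at most $\varepsilon<1/2$}. Here $\pi$ is noisy, the signals are independent given $a$, and $y_i\in A_{-i}$ equals $a_{-i}$ with probability at least $1-\varepsilon$. Condition (E2) holds by diagonal dominance.

A \emph{device} draws a finitely supported variable $\omega$ before play begins. Before each round it sends each player a private message that is a function of $\omega$. It receives no reports and observes nothing. It is a \emph{public lottery} if all players get the same messages.

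A \emph{block} is a finite repetition of $G$ together with a device. A player's history consists of her messages, actions and signals. Her payoff $U_i$ is the expected sum of her stage payoffs. A strategy is \emph{open-loop} if it ignores signals. An \emph{equilibrium} is an NE of a block. The following standard fact~\cite{Sek97} shows that this loses nothing.

\begin{lemma}
Under noisy monitoring, every equilibrium has the same outcome distribution as a sequential equilibrium.
\end{lemma}
\begin{proof}
Each signal of $i$ has positive probability after every action profile. So at every history of $i$, Bayes' rule determines her beliefs from $s_{-i}$ alone, and these beliefs are consistent. A history that her own strategy does not exclude has positive probability, so $s_i$ is optimal there. At the other histories, replace $s_i$ by a sequential best reply. No deviation by another player leads $i$ to those histories, so nobody else is affected.\qed
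\end{proof}

\begin{definition}
\emph{Local suboptimality} occurs in an equilibrium if, with positive probability, some player takes an action that is not a best reply in $G$ to her conditional belief about the others' current actions.
\end{definition}

Let $\mathcal E_T$ be the set of average payoffs $U/T$ of equilibria of $T$-round blocks. A vector $v$ is \emph{attainable} if its distance from $\mathcal E_T$ tends to $0$ as $T\to\infty$. Let $\mathcal E^\delta$ be the set of normalized NE payoffs of the infinitely repeated game with discount factor $\delta\in(0,1)$, the same monitoring, and no device.

\begin{definition}
Player $i$ is \emph{secure} at an NE $\sigma$ of $G$ if some mixed action $\alpha_i$ satisfies $u_i(\alpha_i,a_{-i})\ge u_i(\sigma)$ for all $a_{-i}\in\supp\sigma_{-i}$. The game is \emph{rigid} if it has a unique CE, which is then an NE, and every player is secure at it.
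\end{definition}

By the minimax theorem, security of all players is the ``equilibrium minimaxing'' property of~\cite{Sek04}. Every player is secure at a pure NE.

\section{Motivating Examples}

\subsection{A Game That Unravels under Perfect Monitoring but Not under Noise}

\begin{example}\label{ex:gift}
Consider the game
\[
\begin{array}{c|cc}
 & L & R\\\hline
U & (5,4) & (0,5)\\
D & (4,1) & (1,0)
\end{array}
\]
The CE constraints read $\mu(UL)\ge\mu(UR)\ge\mu(DR)\ge\mu(DL)\ge\mu(UL)$. The only CE is therefore uniform. Under perfect monitoring, every subgame-perfect equilibrium of every finite repetition pays $(5/2,5/2)$ per round.

Now let each player independently misread the other's action with probability $\varepsilon\in(0,1/4]$. Kandori's idea supports $(U,L)$ in the first of two rounds. In round two, player 2 mixes equally. Player 1 plays $U$ with probability $1/(2(1-\varepsilon))$ if she saw $L$, and plays $D$ if she saw $R$. On the path, each player expects an equal mixture in round two and is indifferent. If player 2 deviates to $R$ in round one, she gains $1$. She then faces $U$ with probability $\varepsilon/(2(1-\varepsilon))\le1/6$, which costs her at least $1$.

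Our results give much more. Theorem~\ref{thm:transfer} applies to this game and to all nearby games. With a public lottery, small enough $\varepsilon>0$ and a long horizon, equilibrium payoffs come as close as desired to $(5,4)$, or to any other feasible vector above the minmax point $(1,1)$.
\end{example}

\subsection{Games That Unravel under Every Noisy Monitoring}

\begin{example}
The prisoner's dilemma is rigid because its unique CE is pure. Matching pennies is rigid because equal mixing guarantees the value. It has the same best replies as Example~\ref{ex:gift}, so best replies alone do not determine the answer to Question~\ref{q:when}.
\end{example}

\section{The Dichotomy}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $G$ is rigid and $\pi$ is noisy, then local suboptimality never occurs. In every round of every equilibrium, the action profile is distributed as the unique CE.
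\item For almost every $G$ that is not rigid, the following holds for every $\pi$ with private evidence. Local suboptimality occurs in some equilibrium, and every vector in $\bigcup_{\delta}\mathcal E^\delta$ is attainable.
\item In part 2, a public lottery suffices if $n=2$ and some player is not secure at some NE. In particular, it suffices if $n=2$ and the CE is unique.
\item For $n\ge3$, almost every $G$ is rigid if and only if its CE is unique and pure.
\end{enumerate}
\end{theorem}

Part 1 is essentially due to Sekiguchi~\cite{Sek04}. We include the short proof to cover devices. The other parts are proved in Sections~\ref{sec:transfer} and~\ref{sec:generic}.

\begin{proof}[of part 1]
Let $\sigma$ be the CE and $s$ an equilibrium. Suppose that the action profile has law $\sigma$ in every round after $t$. Every history of $j$ that $s_j$ does not exclude has positive probability. Hence after round $t$ player $j$ uses only actions in $\supp\sigma_j$, even if another player has deviated.

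Let $i$ follow $s_i$ before round $t$, play a stage best reply to her belief in round $t$, and play $\alpha_i$ afterwards. She loses nothing after round $t$, so she cannot gain in round $t$. Thus all players already use stage best replies in round $t$. The law of play in that round is then a CE, so it is $\sigma$. Backward induction finishes the proof.\qed
\end{proof}

Let $V^*$ be the set of vectors in the convex hull of $u(A)$ that give each player at least her minmax value against independent mixed actions.

\begin{corollary}[Finite-horizon folk theorems]\label{cor:folk}
For almost every non-rigid $G$ and every $v$ in the interior of $V^*$:
\begin{enumerate}
\item there is $\varepsilon>0$ such that $v$ is attainable under all independent errors of size at most $\varepsilon$;
\item $v$ is attainable under every $\pi$ with private evidence that includes a public signal whose distributions under the profiles $a\in A$ are linearly independent.
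\end{enumerate}
In the case of Theorem~\ref{thm:main}(3), a public lottery suffices.
\end{corollary}
\begin{proof}
H\"orner and Olszewski~\cite{HO} prove that each interior point of $V^*$ is a sequential equilibrium payoff when $\delta$ is near $1$ and the signals $y_i\in A_{-i}$ are correct with probability near $1$. They use no device. Theorem~\ref{thm:main} then gives part 1.

Fudenberg, Levine and Maskin~\cite{FLM} prove that each interior point of $V^*$ is a perfect public equilibrium payoff for $\delta$ near $1$, provided that all pure profiles have individual and pairwise full rank. Linear independence implies these rank conditions. Such an equilibrium remains an NE when private signals are added, because the opponents ignore them. This gives part 2.\qed
\end{proof}

\section{From Threats to Infinite-Horizon Payoffs}\label{sec:transfer}

From now on $\pi$ has private evidence. The threats we use never leave the support of an equilibrium. A \emph{tilt} of a mixed strategy $s_j$ is a signed measure $d_j$ on $\supp s_j$ with total mass zero.

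\begin{definition}
Player $i$ is \emph{exposed} if there are an equilibrium $s$ of some block, tilts $d_j$ for $j\ne i$, and $c_0>0$ such that, for all small $\theta>0$,
\begin{equation}\label{eq:exposed}
\max_{s_i'}U_i\bigl(s_i',(s_j+\theta d_j)_{j\ne i}\bigr)\le U_i(s)-c_0\theta .
\end{equation}
\end{definition}

The best-reply payoff is Lipschitz. So it is enough to verify a linear decrease along a smooth curve $s_{-i}(\theta)$ through $s_{-i}$ with constant supports.

If $n=2$, a player $i$ who is not secure at an NE $\sigma$ is exposed. Indeed, the minimax theorem gives a mixed action $\sigma_j'$ on $\supp\sigma_j$ that holds her below $u_i(\sigma)$. Convexity then gives \eqref{eq:exposed} for $d_j=\sigma_j'-\sigma_j$.

We also use a spanning condition, in which $\mathbf 1_i$ is the $i$th unit vector.
\begin{enumerate}
\item[(S)] For each $i$ there is a player $j\ne i$, called the \emph{payer} of $i$, such that $\mathbf 1_i$ is in the span of the vectors $u(c,a_{-j})-u(b,a_{-j})$ with $b,c\in A_j$ and $a_{-j}\in A_{-j}$.
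\end{enumerate}

\begin{theorem}\label{thm:transfer}
Suppose that $\pi$ has private evidence, (S) holds, and every player is exposed. Then every vector in $\bigcup_\delta\mathcal E^\delta$ is attainable. If the blocks that expose the players use only public lotteries, then a public lottery suffices.
\end{theorem}

The proof has four ingredients: unbiased estimates, large threats, enforceable contracts, and payments.

\begin{lemma}[Estimates]\label{lem:est}
Consider a stretch of rounds in which all players except possibly $k$ use open-loop strategies. Let $\mathbf a=(a^t)$ be the realized action profiles. Condition on earlier play, on $\omega$, on $\mathbf a$, and on the signals of $k$.
\begin{enumerate}
\item The variables $x_j^t$ with $j\ne k$ are independent, and $x_j^t$ has its usual distribution under $a^t$.
\item For each $j\ne k$ and each function $g(\omega,\mathbf a)$, there is a function $\hat g_j$ of $\omega$ and $j$'s actions and evidence whose conditional expectation is $g$. It does not depend on $k$ or on the strategies. If $g$ involves only $m$ rounds, then $|\hat g_j|\le C^m\max|g|$, where $C$ depends only on $\pi$.
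\end{enumerate}
\end{lemma}
\begin{proof}
Apply (E1) to one player at a time. It shows that, given $a^t$, the signal $y_k^t$ and the variables $x_j^t$, $j\ne k$, are mutually independent. No action depends on these $x_j^t$. So the joint probability of all the variables is $\prod_{t,j\ne k}\Pr(x_j^t\mid a^t)$ times a factor that does not involve them. This proves part 1.

By (E2), for each $a_j$ and $a_{-j}'$ there is a function of $x_j$ whose expectation under $(a_j,a_{-j})$ is $1$ if $a_{-j}=a'_{-j}$ and $0$ otherwise. Products over rounds and linear combinations give part 2.\qed
\end{proof}

An estimate of an indicator may be negative or very large. To use it inside a probability distribution, we need threats that change every probability by only a small factor.

\begin{lemma}[Large threats]\label{lem:amp}
Let $i$ be exposed at $s$, and let $\kappa\in(0,1)$ and $M>0$. There are $K\ge1$ and distributions $\nu_j$, $j\ne i$, on $K$-tuples of pure strategies with the following properties.
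\begin{enumerate}
\item $|\nu_j-s_j^{\otimes K}|\le\kappa\, s_j^{\otimes K}$ pointwise.
\item Suppose that $K$ copies of the block are played with independent devices, and each $j\ne i$ follows a tuple drawn independently from $\nu_j$. Then $i$ gets at most $KU_i(s)-M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale the tilts by a common factor so that $\xi_j=d_j/s_j$ satisfies $|\xi_j|\le1$. There is $c_1>0$ such that $i$ gets at most $U_i(s)+c_1\theta$ when each opponent uses either $s_j$ or $s_j+\theta d_j$. Put $\theta=\eta/\sqrt K$, with $\eta>0$ chosen below.

Player $j$ draws entries one by one from $s_j+\theta d_j$. She records the product $\Lambda_j$ of the corresponding factors $1+\theta\xi_j$. Once $|\Lambda_j-1|\ge\kappa/2$ she \emph{stops}: she freezes $\Lambda_j$ and draws the remaining entries from $s_j$. Let $\nu_j$ be the resulting law. Its density with respect to $s_j^{\otimes K}$ is the final value of $\Lambda_j$. For large $K$ we have $|\Lambda_j-1|\le\kappa/2+2\theta\le\kappa$, which is part 1.

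Under $s_j^{\otimes K}$ the product is a martingale with mean $1$ and second moment at most $(1+\theta^2)^K\le\exp(\eta^2)$. By Chebyshev's inequality and part 1, player $j$ stops with $\nu_j$-probability at most $8(\exp(\eta^2)-1)/\kappa^2$. Choose $\eta$, independently of $K$, so that the probability that anyone stops is at most $c_0/(2(c_0+c_1))$.

Even if $i$ is told all earlier entries, her expected payoff in each copy is then at most $U_i(s)-c_0\theta/2$. Her total loss is at least $c_0\eta\sqrt K/2$, which exceeds $M$ for large $K$.\qed
\end{proof}

A \emph{contract} for $i$ in a $T$-round block specifies a set $L_i(\omega)\subseteq A_i^T$ for each $\omega$. A strategy is \emph{compliant} if it produces a sequence in $L_i(\omega)$ for every $\omega$ and every signal sequence. We only consider contracts that admit a compliant strategy. All strategies of a player without a contract are compliant. A \emph{contract equilibrium} is a profile of open-loop compliant strategies, each of which is a best reply among all compliant strategies.

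\begin{lemma}[Enforcement]\label{lem:enf}
Fix a block with contracts for a set $J$ of exposed players. There are a further block (the \emph{tail}), constants $w_k$, and rules $f_k$ that choose a mixed strategy for the tail from $k$'s history, with the following properties. Suppose that all players except $k$ use open-loop compliant strategies followed by their rules.
\begin{enumerate}
\item Any compliant strategy followed by $f_k$ gives $k$ the payoff $w_k$ in the tail.
\item No strategy gives $k$ more in total than $w_k$ plus her best compliant payoff in the first block.
\end{enumerate}
In particular, every contract equilibrium followed by the rules is an equilibrium.
\end{lemma}
\begin{proof}
After the first block, the device announces $\omega$. For $i\in J$ and $j\ne i$, let $\hat g^i_j$ be $j$'s estimate of the indicator that $i$'s action sequence is outside $L_i(\omega)$. Let $\Gamma\ge1$ bound the absolute values of these estimates. A noncompliant pure strategy breaks its contract with probability at least $\rho=\pi_{\min}^T\min_\omega\Pr(\omega)>0$.

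Apply Lemma~\ref{lem:amp} to each $i\in J$, with $\kappa=1/(n\Gamma)$ and $M>2T\|u\|/\rho$. The tail consists of the resulting segments, one for each $i\in J$, with independent devices. Let $m_j$ be the law of $j$'s tuple when she follows the underlying equilibrium independently in every copy. Then $m$ is an equilibrium of the tail. Let $w$ be its payoff vector.

For $i\in J\setminus\{j\}$, obtain $m_j^i$ from $m_j$ by using the threat distribution in the segment for $i$. Define
\[
f_j=m_j+\sum_{i\in J\setminus\{j\}}\hat g_j^i\,(m_j^i-m_j).
\]
By the choice of $\kappa$, this is always a probability distribution on $\supp m_j$.

Condition as in Lemma~\ref{lem:est}. The tuples of the players $j\ne k$ are independent. If $k$ kept her contract, or has none, their laws are exactly $m_j$. Her best tail payoff is then $w_k$, and every tuple in $\supp m_k$ achieves it. This proves part 1, and part 2 for compliant strategies.

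If $k$ broke her contract, the laws are exactly $m_j^k$, and she gets at most $w_k-M$ in the tail. So a noncompliant pure strategy loses at least $\rho M$ in the tail. It gains at most $2T\|u\|$ in the first block.\qed
\end{proof}

This already answers Question~\ref{q:when} in one case with no genericity assumption and no device.

\begin{corollary}\label{cor:two}
Let $G$ be any two-player game with a unique CE, and let $\pi$ have private evidence. Local suboptimality occurs in some finite repetition without a device if and only if $G$ is not rigid.
\end{corollary}
\begin{proof}
If $G$ is not rigid, then some player $i$ is exposed in the one-round game, and $G$ has no pure NE. Contract $i$ to any action for one round, and let her opponent play a pure best reply. The action of $i$ is then not a best reply, and Lemma~\ref{lem:enf} applies. The converse is Theorem~\ref{thm:main}(1).\qed
\end{proof}

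\begin{lemma}[Payments]\label{lem:pay}
Under the hypotheses of Theorem~\ref{thm:transfer}, let $j$ be the payer of $i$. There is a block $P_i$ with two equilibria $(s_j^0,s_{-j})$ and $(s_j^1,s_{-j})$ such that $U(s_j^1,s_{-j})-U(s_j^0,s_{-j})=\mathbf 1_i$.
\end{lemma}
\begin{proof}
Fix a profile $a^0$ and an action $a_j^1\ne a_j^0$. Put $\Delta=u(a_j^1,a^0_{-j})-u(a^0)$. The vectors in (S) form a symmetric set, so their convex hull is a neighborhood of $0$ in their span. Hence there are an integer $N$ and a random triple $(b^0,b^1,a_{-j})$ with
\[
N\,\E\bigl[u(b^1,a_{-j})-u(b^0,a_{-j})\bigr]=\mathbf 1_i-\Delta .
\]
Impose the following contracts. In round one, $j$ plays $a_j^z$ for a bit $z$ of her choice, and the others play $a^0_{-j}$. A public lottery then announces the triple. For the next $N$ rounds the players must play $(b^z,a_{-j})$.

Changing $z$ from $0$ to $1$ changes expected payoffs by $\mathbf 1_i$. So $j$ is indifferent, and both choices give contract equilibria. Lemma~\ref{lem:enf} appends the same tail, rules and constants to both.\qed
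\end{proof}

The other players have the same optimal strategies in $P_i$ whatever they believe about $z$. The payer may therefore base $z$ on any private information.

\begin{proof}[of Theorem~\ref{thm:transfer}]
Let $s^\infty$ be an NE of the $\delta$-discounted game, in behavior strategies, with normalized payoff $v$. Fix a large $\ell$. For any profile $h$ of $\ell$-round private histories, let $Q_i(h)$ be the expected discounted sum of $i$'s payoffs when each $k$ uses the continuation of $s_k^\infty$ after $h_k$. Then $|Q_i|\le\bar Q=\|u\|/(1-\delta)$. Implied constants below do not depend on $\ell$.

\medskip\noindent\textbf{Step 1: settling continuation values.}
We construct a \emph{settlement} of $S=O(\ell^2)$ rounds, played after each $k$ has observed $h_k$. For some constants $q_k$, it has the following property.
\begin{enumerate}
\item[$(*)$] Suppose that the others follow their prescribed strategies. Given $h$, player $k$ gets $q_k+Q_k(h)$ by following hers. Any other strategy gives her at most $q_k+\E\,Q_k(\tilde h_k,h_{-k})$, where the law of the random history $\tilde h_k$ depends on $h$ only through $h_k$.
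\end{enumerate}

Map bit strings of a fixed length $O(\ell)$ onto each player's histories. Let $B=O(\ell)$ be the total number of bits. Regard $Q_i$ as a function on $\{0,1\}^B$ and extend it multilinearly. Fix two actions $a_k^0\ne a_k^1$ for every $k$.

A public lottery selects one player $i$ uniformly. The players then transmit their bits one at a time, and $i$ sends all of hers first. To send a bit $z$, player $k$ repeats $a_k^z$ for a group of $R$ rounds while the others play $a^0_{-k}$. These strategies are open-loop given $h$, so Lemma~\ref{lem:est} applies.

Let $j$ be the payer of $i$, and consider a bit sent by someone else. By (E2) and Chebyshev's inequality, $j$ has a $\{0,1\}$-valued test for it, based on her evidence in that group, with error probabilities $O(1/R)$. Choose $R=O(B)$ so that the errors $\epsilon_0,\epsilon_1$ under the two values of the bit are at most $1/(4B)$. Put
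\[
\chi=\frac{\text{test}-\epsilon_0}{1-\epsilon_0-\epsilon_1}.
\]
For her own bits, $j$ sets $\chi$ equal to the bit. We always have $|\chi|+|1-\chi|\le1+1/B$, and hence $|Q_i(\chi_1,\dots,\chi_B)|\le3\bar Q$. If the actions follow the transmission format, the $\chi$'s are conditionally independent and their means are the bits sent. By multilinearity, $Q_i(\chi_1,\dots,\chi_B)$ then has mean $Q_i$ at the reported histories.

Player $i$ follows the format exactly when she passes $O(BR)$ checks, each involving at most two rounds. In her own groups, her first action must be $a_i^0$ or $a_i^1$, and every later action must equal it. In all other rounds she must play $a_i^0$. Let $\hat F$ be the sum of $j$'s estimates of the indicators that these checks fail. For each $k$, let $\hat H_k$ be the sum of her payer's one-round estimates of $u_k(a^t)$ during transmission. Define
\[
X_i=nQ_i(\chi_1,\dots,\chi_B)-4n\bar Q\hat F-\hat H_i,
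\qquad X_k=-\hat H_k\quad(k\ne i).
\]
By Lemma~\ref{lem:est}, $|X_k|\le N/2$ for an integer $N=O(\ell^2)$.

Finally, $N$ copies of $P_k$ are played for each $k$. The payer of $k$ uses $z=1$ in all of them with probability $1/2+X_k/N$, and otherwise uses $z=0$. By Lemma~\ref{lem:pay}, this last phase is optimal for every player whatever she has done or seen before. It gives $k$ a constant plus $\E X_k$. The total length is $S=BR+nN=O(\ell^2)$.

To verify $(*)$, omit the constants and note that $\hat H_k$ cancels $k$'s transmission payoffs in expectation. If $k$ is not selected, she gets $0$ whatever she does. If she is selected, read $\tilde h_k$ from the first action in each of her groups, treating anything other than $a_k^1$ as $0$. The others play fixed actions during these groups, so the law of $\tilde h_k$ depends only on $h_k$.

Now condition on the transmission actions. If she kept to the format, she gets $nQ_k(\tilde h_k,h_{-k})$. Otherwise she gets at most $3n\bar Q-4n\bar Q\le nQ_k(\tilde h_k,h_{-k})$. She is selected with probability $1/n$, so $(*)$ follows. It also implies $|q_k|=O(\ell^2)$, since the settlement has $S$ rounds.

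\medskip\noindent\textbf{Step 2: episodes.}
In an \emph{episode}, the players follow $s^\infty$ from the empty history. After each of the first $\ell$ rounds, a public lottery ends the episode with probability $1-\delta$. If the episode survives all $\ell$ lotteries, the settlement is played and the episode ends. The prescribed strategies give player $k$
\[
\sum_{t=1}^{\ell}\delta^{t-1}\E\,u_k(a^t)+\delta^\ell\bigl(\E\,Q_k(h)+q_k\bigr)=\frac{v_k}{1-\delta}+\delta^\ell q_k .
\]
Consider any deviation by $k$. It defines a deviation in the infinite game: play the same way for $\ell$ rounds, then use the continuation of $s_k^\infty$ after $\tilde h_k$. By $(*)$, her payoff in the episode is at most $\delta^\ell q_k$ plus her discounted sum under that deviation. As $s^\infty$ is an NE, she cannot gain.

\medskip\noindent\textbf{Step 3: a fixed horizon.}
Play episodes in succession, starting a new one whenever at least $\ell+S$ rounds remain. Fill the remaining rounds with an NE of $G$. The schedule is independent of play, and the strategies ignore earlier episodes. So this is an equilibrium of a $T$-round block.

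Episodes are independent, identically distributed and of bounded length. By the law of large numbers, the average payoff converges as $T\to\infty$ to
\[
\frac{v/(1-\delta)+\delta^\ell q}{(1-\delta^\ell)/(1-\delta)+\delta^\ell S}.
\]
Since $q$ and $S$ are $O(\ell^2)$, this tends to $v$ as $\ell\to\infty$. Thus $v$ is attainable. Apart from the devices of the exposing blocks, we used only public lotteries.\qed
\end{proof}

\section{Threats in Generic Games}\label{sec:generic}

\begin{theorem}\label{thm:exposed}
For almost every non-rigid $G$, condition (S) holds, and every player is exposed under every $\pi$ with private evidence. If in addition $n=2$ and some player is not secure at some NE, the exposing blocks need only public lotteries.
\end{theorem}

We begin by listing the generic properties we use. For $b\in A_i$, let $G^b$ be the game among the other players when $i$ plays $b$. An NE is \emph{regular} in the sense of Harsanyi. We use two consequences: every best reply is in its support, and it moves smoothly, with constant support, when payoffs are perturbed. Almost every game has finitely many NEs, all regular~\cite{Harsanyi,vD}.

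Fix $i\ne j$, distinct $b,c\in A_i$, and regular NEs $e^b$ of $G^b$ and $e^c$ of $G^c$. Let $i$ play $c$ with probability $p$ and $b$ otherwise. For $p$ near $0$ or $1$, the others have a smooth branch of equilibria $e(p)$ with $e(0)=e^b$ and $e(1)=e^c$. Let $V(p)$ be $j$'s payoff on this branch, and put
\[
\gamma(p)=u_i(c,e(p))-u_i(b,e(p)).
\]

\begin{lemma}\label{lem:gen}
Almost every $G$ has the following properties, for all choices of players and distinct actions $b,c\in A_i$.
\begin{enumerate}
\item[(G1)] $G$ and every $G^b$ have finitely many NEs, all regular. The games $G^b$ and $G^c$ share no non-pure NE.
\item[(G2)] Condition (S) holds, and best replies to pure profiles are unique. For $j\ne i$ and distinct $z,z'\in A_{-i}$, the matrix with entries $u_k(c,\cdot)-u_k(b,\cdot)$, rows $k\in\{i,j\}$ and columns $z,z'$ is nonsingular.
\item[(G3)] Among the inequalities defining a CE, the set of those that are strict at some CE is the same for all games near $G$.
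\item[(G4)] Let $\sigma$ be an NE with supports $S_k$, and suppose $|S_i|\le\sum_{k\ne i}(|S_k|-1)$. Then the functions $u_i(a_i,\cdot)$, $a_i\in S_i$, on $\prod_{k\ne i}\Delta(S_k)$ have linearly independent differentials at $\sigma_{-i}$.
\item[(G5)] If $e^b\ne e^c$, then $|\gamma(0)|\ne|\gamma(1)|$ and $V'(0)\gamma(1)\ne V'(1)\gamma(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All the sets involved are semialgebraic, so Fubini's theorem applies.

For (G1), the first assertion is the cited result. Each of the finitely many non-pure NEs of $G^b$ can be an NE of $G^c$ only if the payoffs of $G^c$ satisfy a nontrivial linear equation.

Property (G2) fails only on zero sets of nonzero polynomials. For (S), this uses $|A_{-j}|\ge2^{n-1}\ge n$.

For (G3), the possible sets of inequalities partition the games into finitely many semialgebraic sets. Their boundaries are null.

For (G4), fix the supports and put $D=\sum_k(|S_k|-1)$. Given $\sigma$, the games that make all players indifferent on their supports form a linear space of codimension $D$. Within this space the differentials can be prescribed freely, by adding to $u_i(a_i,\cdot)$ functions of one opponent's action that have mean zero under $\sigma$. So dependence defines a proper algebraic subset of it. Since $\sigma$ ranges over a set of dimension $D$, the bad games have positive codimension.

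For (G5), adding a constant $t$ to $u_j(c,\cdot)$ leaves the branches unchanged and adds $t$ to $V'(0)$. So for almost every $u_{-i}$, all the finitely many values $V'(0)$ are nonzero. Fix such a $u_{-i}$. Since $e^b\ne e^c$, the quantities $\gamma(0)$ and $\gamma(1)$ are linearly independent functions of $u_i$. Both conditions then hold outside finitely many hyperplanes.\qed
\end{proof}

For the rest of this section, $G$ satisfies (G1)--(G5).

\subsection{Games with Several Correlated Equilibria}

For a CE $\mu$, let $C_i$ be the support of its $i$th marginal. Let $\beta_a$ be $i$'s conditional belief when she is recommended $a\in C_i$. The CE is \emph{strict} if each such $a$ is the unique best reply to $\beta_a$.

\begin{lemma}\label{lem:strict}
If $G$ has more than one CE, then it has a strict CE with $|C_i|\ge2$ for at least two players.
\end{lemma}
\begin{proof}
The relative interior of the CE polytope is infinite, and there are finitely many NEs. So the relative interior contains a $\mu$ that is not a product distribution. By (G3), any inequality that is strict at some CE of a nearby game is strict at $\mu$ in $G$.

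Group the actions in $C_i$ into \emph{classes} with equal beliefs. For each $b\in C_i$, add $\eta(2\beta_b(a_{-i})-\|\beta_b\|_2^2)$ to $u_i(b,a_{-i})$, where $\eta>0$ is small. Under the belief $\beta_a$, this term has mean $\eta(\|\beta_a\|_2^2-\|\beta_a-\beta_b\|_2^2)$. So $\mu$ is still a CE, and $a$ is now strictly better at $\beta_a$ than every action outside its class. The same strict preferences must therefore hold in $G$. Actions within a class are tied at their common belief.

For a class $K$ of player $i$, let $\alpha_K$ be the marginal of $\mu$ conditioned on $K$. Equality of beliefs means that $\mu$ first draws a profile of classes and then draws the actions independently from the $\alpha_K$. As $\mu$ is not a product, at least two players have two or more classes. It remains to show that all classes are singletons.

Suppose that a class $K$ of player $i$, with belief $\beta$, has several members. Some opponent has two classes. So we can choose classes $K_j$, $j\ne i$, with $\psi=\bigotimes_{j\ne i}\alpha_{K_j}\ne\beta$. Let $a^*$ maximize $u_i(\cdot,\psi)$ over $K$. Choose a function $\phi$ on $A_{-i}$ with mean $0$ under $\beta$ and mean $1$ under $\psi$. Add $\eta\phi$ to $u_i(a^*,\cdot)$, and put
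\[
\mu'=(1-\eta)\mu+\eta\,(a^*\otimes\psi).
\]
When recommended $a^*$, player $i$ now strictly prefers it to the rest of $K$. At her other recommendations, the ties within the recommended class remain. For $j\ne i$, members of a class still share a belief, which has moved by $O(\eta)$. Adding a constant of size $O(\eta)$ to each $u_j(a_j,\cdot)$ restores their ties.

For small $\eta$, all strict preferences persist. Thus $\mu'$ is a CE of a nearby game, and it satisfies strictly an inequality that is tight at $\mu$ in $G$. This is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:many}
If $G$ has more than one CE, then every player is exposed in a one-round block.
\end{lemma}
\begin{proof}
Take $\mu$ from Lemma~\ref{lem:strict}. Given $j$, choose $i\ne j$ with $|C_i|\ge2$. Player $i$ has different best replies to some $z,z'\in\prod_{k\ne i}C_k$. Otherwise one action would be her unique best reply to every $\beta_a$. Hence she has two best replies $b\ne c$ to some mixture $\beta$ of $z$ and $z'$. By (G2), $u_j(b,\beta)\ne u_j(c,\beta)$.

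With probability $1-\eta$, the device makes recommendations according to $\mu$. Otherwise it draws the others' recommendations from $\beta$ and sends $i$ a special message, after which she mixes equally between $b$ and $c$. For small $\eta$, the others strictly prefer to obey, whatever mixture she uses. So this is an equilibrium, and $j$'s best-reply payoff is a nonconstant affine function of that mixture.\qed
\end{proof}

\subsection{Games with a Unique Correlated Equilibrium}

Here we first find one exposed player, and then use her contracts to expose the others.

\begin{lemma}\label{lem:seed}
If $n\ge3$ and $\sigma$ is a non-pure NE, then some player is exposed at $\sigma$ and is not secure there.
\end{lemma}
\begin{proof}
Let $i$ have the smallest support. If $|S_i|=1$, the inequality in (G4) holds because someone else mixes. Otherwise it holds because $|S_i|\le2(|S_i|-1)$. So there are tilts along which every $u_i(a_i,\cdot)$ with $a_i\in S_i$ has derivative $-1$. Her other actions are strictly worse at $\sigma$, which gives \eqref{eq:exposed}. A secure player could not be held below $u_i(\sigma)$ in this way.\qed
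\end{proof}

\begin{lemma}\label{lem:spread}
If $G$ has no pure NE and some player $i$ is exposed, then every player is exposed.
\end{lemma}
\begin{proof}
Fix $j\ne i$, and choose an NE $e^b$ of $G^b$ for each $b\in A_i$. If they all coincided, they would be pure by (G1), and adding a best reply of $i$ would give a pure NE of $G$. So $e^b\ne e^c$ for some $b,c$.

By (G5), after exchanging $b$ and $c$ if necessary, there are $p,q\in(0,1)$ near $0$ and $1$ respectively such that
\begin{equation}\label{eq:rate}
\lambda=-\gamma(p)/\gamma(q)\in(-1,1),\qquad V'(p)+\lambda V'(q)\ne0 .
\end{equation}
Consider two rounds in which the others play $e(p)$ and then, independently, $e(q)$. Write $b=0$ and $c=1$, and let $I_1,I_2$ be $i$'s actions. Her payoff is a constant plus $\gamma(p)\E I_1+\gamma(q)\E I_2$.

For $r$ with $r,r+\lambda\in[0,1]$, define \emph{menu $r$} as follows. Player $i$ chooses $I_1\in\{0,1\}$. After round one, the device announces Bernoulli bits $Z_0\sim\Ber(r)$ and $Z_1\sim\Ber(r+\lambda)$. Her contract requires $I_2=Z_{I_1}$. By \eqref{eq:rate}, she is indifferent between her two choices. They produce laws of $(I_1,I_2)$ that differ by
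\[
D_r=\Ber(1)\otimes\Ber(r+\lambda)-\Ber(0)\otimes\Ber(r).
\]
This signed measure is affine in $r$, and we extend it affinely to all real $r$.

Fix two distinct admissible values $r,r'$. Before round one, the device sends a message to $i$ alone. It offers each of the two menus with probability $\eta$, and otherwise dictates both of her actions. At a menu she mixes equally. For small $\eta$, the dictated pairs can be distributed so that $(I_1,I_2)$ has law $\Ber(p)\otimes\Ber(q)$, because this law has full support.

Play in the two rounds is then independent, so signals from round one tell the others nothing about round two. Each of them plays a best reply in both rounds. This is a contract equilibrium, and Lemma~\ref{lem:enf} extends it to an equilibrium.

Expanding both sides shows that
\[
\Ber(p+\theta)\otimes\Ber(q+\lambda\theta)-\Ber(p)\otimes\Ber(q)=\theta\,D_{q-\lambda(1-p-\theta)} .
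\]
The last measure $D$ is an affine combination of $D_r$ and $D_{r'}$. So for small $|\theta|$, player $i$ can produce the law $\Ber(p+\theta)\otimes\Ber(q+\lambda\theta)$ by smoothly changing her mixtures at the two menus. Let the other opponents of $j$ use their components of $e(p+\theta)$ and $e(q+\lambda\theta)$.

These strategies are open-loop and compliant, and their supports are constant. By Lemma~\ref{lem:enf}, the best-reply payoff of $j$ in the extended block is
\[
V(p+\theta)+V(q+\lambda\theta)+w_j .
\]
Its derivative at $0$ is nonzero by \eqref{eq:rate}. So $j$ is exposed.\qed
\end{proof}

The device was used to offer a menu secretly. With two players, the noise can do this instead.

\begin{lemma}\label{lem:public}
If $n=2$ and player $i$ is not secure at an NE $\sigma$, then both players are exposed in blocks that use only a public lottery.
\end{lemma}
\begin{proof}
Player $i$ is exposed at $\sigma$. As $\sigma$ is not pure and best replies to pure actions are unique, both players mix. So the other player $j$ has no strictly dominant action, and her unique best replies $e^b,e^c$ to some $b,c\in A_i$ differ.

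Label $b,c$ so that \eqref{eq:rate} holds with $p=0$ and $q=1$. Here $V'(0)=u_j(c,e^b)-u_j(b,e^b)$, and $V'(1)$ is the same difference at $e^c$. Fix one menu as in Lemma~\ref{lem:spread}, with its bits announced publicly.

Consider $R+2$ rounds. In the first $R$, the players follow $\sigma$ independently across rounds, and $i$'s contract confines her to $S_i=\supp\sigma_i$. A public lottery then announces a uniform sequence in $S_i^R$. If it matches $i$'s actions, she has the menu in the last two rounds. Otherwise she must play $b$ and then $c$. At the menu she mixes equally. Player $j$ plays $e^b$ and then $e^c$.

The probability of a match is $|S_i|^{-R}$ whatever $i$ does within her contract. So all her compliant strategies are optimal.

Given any history of $j$ after $R$ rounds, $i$'s past actions are independent. In each round, every $a\in S_i$ has posterior probability at least $\sigma_i(a)\pi_{\min}$. Since $|S_i|\ge2$, each also has posterior probability at most some fixed $\zeta<1$. In both final rounds, $j$'s posterior probability of a match is therefore at most $\zeta^R/\pi_{\min}$. For large $R$, the actions $e^b$ and $e^c$ are best replies at all her histories, whatever mixture $i$ uses at the menu. Her actions do not affect those of $i$, so her prescribed strategy is optimal.

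We have a contract equilibrium, which Lemma~\ref{lem:enf} extends. As $i$ changes her mixture at the menu, $j$'s best-reply payoff changes at the nonzero rate $|S_i|^{-R}(V'(0)+\lambda V'(1))$.\qed
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[of Theorem~\ref{thm:exposed}]
Let $G$ be non-rigid and satisfy (G1)--(G5). Then (S) holds. If $G$ has several CEs, apply Lemma~\ref{lem:many}. Otherwise its unique CE is an NE $\sigma$ at which someone is not secure. So $\sigma$ is not pure, and $G$ has no pure NE. Some player is exposed, by the minimax argument after \eqref{eq:exposed} if $n=2$ and by Lemma~\ref{lem:seed} if $n\ge3$. Now apply Lemma~\ref{lem:spread}. The last assertion is Lemma~\ref{lem:public}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, parts 2--4]
Theorems~\ref{thm:transfer} and~\ref{thm:exposed} give attainability in parts 2 and 3. By (G2), some pure profile is not an NE. Contracting all players to it for one round gives local suboptimality, by Lemma~\ref{lem:enf}. Part 4 follows from Lemma~\ref{lem:seed}, since all players are secure at a pure NE.\qed
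\end{proof}

\paragraph{Remark.}
The positive results use the exact independence in (E1). We make no claim for monitoring without such a component. We also leave open whether a public lottery suffices for almost every non-rigid game with a unique CE and $n\ge3$. By Theorem~\ref{thm:transfer}, it suffices whenever (S) holds and each player is exposed at some NE of $G$.

\section{Computational Aspects}\label{sec:comp}

\begin{proposition}
Given a table of rational payoffs, rigidity can be decided in time polynomial in the size of the table.
\end{proposition}
\begin{proof}
Maximize and minimize each coordinate $\mu(a)$ over the CE polytope. These $2|A|$ linear programs decide whether the CE is unique. If it is, they return it, with polynomial bit length. The security of each player is then a linear feasibility problem in $\alpha_i$.\qed
\end{proof}

Under private evidence, this test decides whether local suboptimality can occur for almost every game when devices are allowed. By Corollary~\ref{cor:two}, it does so for every two-player game with a unique CE. For comparison, the two-player algorithm of~\cite{YR} for perfect monitoring begins by finding all NEs, which is NP-hard.

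\section{Related Work}

Finite-horizon folk theorems under perfect monitoring~\cite{BK,Gossner,Smith} draw their final threats from distinct stage equilibrium payoffs. Yang and Rinard~\cite{YR} characterize local suboptimality for two players in that setting. They also show that it neither implies nor follows from the folk property. Under the assumptions of Corollary~\ref{cor:folk}, the two go together for almost every game in which $V^*$ has interior.

The closest work concerns finite repetition with imperfect monitoring. The idea of using a private signal to randomize within a mixed equilibrium, so that a deviation shifts the mixture, is Kandori's~\cite{Kandori}. Sekiguchi~\cite{Sek02} gives conditions for nontrivial equilibria to exist under private monitoring. Mailath, Matthews and Sekiguchi~\cite{MMS} give examples under public monitoring, including one with a unique CE. Sekiguchi~\cite{Sek04} proves the negative result restated in Theorem~\ref{thm:main}(1). Miyahara and Sekiguchi~\cite{MS13,MS16} obtain nontrivial equilibria with a unique stage NE, and sufficient conditions for a folk theorem, when players may secretly choose whether to monitor. Our monitoring is exogenous. What we add is the generic converse to Sekiguchi's theorem and the passage from a single threat to all infinite-horizon payoffs.

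Other ways to prevent unraveling change the game more substantially. They introduce incomplete information~\cite{KMRW}, a horizon that is not common knowledge~\cite{Neyman}, or outside deposits~\cite{Deposits}. Our payments are produced within the stage game.

Several of our tools have precedents. Conditional independence is central in~\cite{Matsushima}. Letting an indifferent player control another's payoff is the principle of belief-free equilibria~\cite{EV,HO}. Continuation payoffs based on reports appear in~\cite{KM}, and reports sent through actions in~\cite{HO,Sugaya}. The menus link decisions in the spirit of~\cite{JS}. Lemma~\ref{lem:strict} uses the quadratic scoring rule and is close in spirit to dual reduction~\cite{Myerson,Viossat}. See~\cite{AK,RSY} for other recent generic results on correlated equilibria.

\end{document}
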